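\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\begin{document}

\title{A Singleton Bound for Schemes in\\ All Finite Modular Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we obtain a Singleton bound for lattice schemes that does not require the lattice to be geometric. Let $L$ be a finite modular lattice of height $n$ whose complemented intervals have height at most $r$ and whose intervals of height two have at most $q+1$ atoms, where $q\ge2$. We prove that a scheme of minimum distance $d$ in $L$ has at most $(1+Kq^{-1/8})\,q^{r(n-2\alpha)/4}$ elements, where $\alpha=\lfloor (d-1)/2\rfloor$ and $K$ is an absolute constant. If $q$ is a prime power and $r$ is an even divisor of $n$, the size $q^{r(n-2\alpha)/4}$ is attained in one such lattice for every $d\le n$. For geometric modular lattices we prove a second bound, which exceeds neither $|L|^{1-2\alpha/n}$ nor the modular case of the bound of Pai and Rajan.
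\let\thefootnote\relax\footnotetext{\emph{Key words and phrases}: Modular lattices, breadth, subspace codes, submodule codes, puncturing, Singleton bound.}
\end{abstract}

\section{Introduction}

In \cite{KK}, Koetter and Kschischang use sets of subspaces as codes for random network coding, and they prove a Singleton bound for codes of constant dimension. Their metric depends only on the lattice of subspaces. Any finite modular lattice $L$ with height function $h$ carries the metric
\[ d_h(x,y):=h(x\vee y)-h(x\wedge y). \]
Following \cite{PR}, we call a subset of $L$ a \emph{scheme}. Binary codes, subspace codes and the submodule codes of \cite{KS,GR} are all schemes. Throughout, $n$ is the height of $L$, $d$ is the minimum distance, and $\alpha=\lfloor (d-1)/2\rfloor$.

In \cite{PR}, Pai and Rajan prove the Lattice Singleton Bound (LSB). It says that a scheme $C$ in a \emph{geometric} modular lattice satisfies
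\begin{equation}\label{eq_LSB}
|C|\le |[O,w]|,\qquad\text{where } h(w)=n-\alpha .
\end{equation}
(Their statement has $\lfloor (d-2)/2\rfloor$ in place of $\alpha$. Their argument gives (\ref{eq_LSB}), and we compare with this stronger form.) They ask whether the bound is attained, and whether it can be extended to non-geometric lattices.

Stronger results are known for particular lattices. For the lattice of subspaces there are linear and semidefinite programming bounds \cite{EV,BPV,HI}, and bounds obtained by adding over the dimensions \cite{HKK}. In \cite{GR}, codes of constant length over principal ideal rings are bounded, and asymptotically optimal codes of maximum distance are constructed over chain rings. For arbitrary modular lattices, the closest result that we know is \cite[Theorem 5.11]{KS}. It bounds a scheme of constant height $k$ by the number of elements of height $k-\alpha$ in $[O,w]$. This number is computed in \cite{KS} for a special class of lattices, and we know of no sharp estimate for it in general.

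Our aim is to find how large a scheme can be when only the local structure of the lattice is restricted. We use two parameters. The \emph{breadth} is at most $r$ if all complemented intervals have height at most $r$. The \emph{order} is at most $q$ if all intervals of height two have at most $q+1$ atoms; here $q\ge2$. Counting echelon forms gives a bound with exponent $(r-1)(n-2\alpha)/2$ in $q$. For large $r$, the best exponent turns out to be about half of this.

The results of the paper are the following.
\begin{enumerate}
\item In every finite modular lattice of breadth at most $r$ and order at most $q$,
\[ |C|\le (1+Kq^{-1/8})\,q^{r(n-2\alpha)/4}, \]
where $K$ is an absolute constant (Theorem \ref{thm_main}). The scheme may have mixed heights. For schemes of constant height we also give a fully explicit bound (Theorem \ref{thm_const}).
\item If $q$ is a prime power and $r$ is an even divisor of $n$, this determines the largest scheme over all such lattices up to the factor $1+Kq^{-1/8}$, for every $d\le n$. For odd $r\ge3$ we prove a smaller exponent, with a constant depending on $n$. That exponent is optimal when $r(r-1)$ divides $n$ (Theorem \ref{thm_odd} and Corollary \ref{cor_sharp}).
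\item For every geometric modular lattice we prove a bound that is at most (\ref{eq_LSB}) for every choice of $w$, and also at most $|L|^{1-2\alpha/n}$ (Theorem \ref{thm_geo}). For odd $d$, the latter is the classical Singleton bound for an alphabet of size $|L|^{1/n}$.
\end{enumerate}
The optimality in 2) refers to the whole class of lattices, and an individual lattice may admit a better bound. In particular, we do not improve the numerical bounds of \cite{BPV,HI,HKK} for a single projective space.

Section \ref{sec_lat} collects the lattice theory that we need. Section \ref{sec_punc} develops the main tool, which is puncturing by a random element. The general bound and its tightness are treated in Section \ref{sec_bound}, and geometric lattices in Section \ref{sec_geo}.

{\it Notations:} All lattices are finite and modular, with least element $O$ and greatest element $I$. We write $[u,v]=\{x: u\le x\le v\}$ and $\bar h(x)=h(I)-h(x)$. The largest size of a scheme in $L$ with pairwise distances at least $d$ is $A(L,d)$. The lattice of subspaces of $V$ is $\Sub(V)$, and $\gb{n}{k}$ is the Gaussian number. For real $s$ we put $s_+=\max(s,0)$. Expectation is denoted by $\E$.

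\section{Breadth and Order of Modular Lattices}
\label{sec_lat}

We use the following facts from \cite{Birkhoff}.
\begin{itemize}
\item The intervals $[x\wedge y,y]$ and $[x,x\vee y]$ are isomorphic, and $h(x\vee y)+h(x\wedge y)=h(x)+h(y)$.
\item A modular lattice is geometric (every element is a join of atoms) iff $I$ is a join of atoms, iff it is complemented. Intervals and duals of geometric modular lattices are geometric.
\item A geometric modular lattice is a direct product of irreducible ones. Each irreducible factor is a two-element chain or a projective geometry. In both cases there is an integer $q\ge2$ such that every interval of height $m$ in the factor has $\gb{m}{k}$ elements of relative height $k$.
\end{itemize}

\begin{definition}
For integers $r\ge1$ and $q\ge2$, let $\M(n,r,q)$ be the class of modular lattices of height $n$, breadth at most $r$ and order at most $q$.
\end{definition}

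The bounds on breadth and order pass to intervals and to the dual lattice. Passing to the dual also preserves $d_h$.

\begin{example}\label{ex_mod}
Let $M$ be a module of length $n$ over a commutative local ring with residue field $\F_q$, and suppose that every submodule is generated by $r$ elements. A complemented interval of submodules is the subspace lattice of a semisimple subquotient. Hence the submodule lattice belongs to $\M(n,r,q)$.

Likewise, let $G$ be a group of prime power order $p^n$ in which every subgroup is generated by $r$ elements. The lattice of normal subgroups belongs to $\M(n,r,p)$, because its complemented intervals come from elementary abelian sections of $G$.
\end{example}

\begin{definition}
Let $x^*$ be the join of $x$ and all elements covering $x$, and put $\sigma(x)=h(x^*)-h(x)$. For $u\le v$, let $\sigma(u,v)$ be the value of $\sigma(u)$ computed in the lattice $[O,v]$.
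\end{definition}

The interval $[x,x^*]$ is geometric, so $\sigma(x)$ is at most the breadth. The adjunction in the next proof goes back to Herrmann \cite{Herrmann}.

\begin{lemma}\label{lem_super}
For all $x,y\in L$, we have $\sigma(x\vee y)+\sigma(x\wedge y)\ge\sigma(x)+\sigma(y)$.
\end{lemma}
\begin{proof}
Let $z_*$ be the meet of $z$ and all elements covered by $z$. If $z\le x^*$, then $[x\wedge z,z]\cong[x,x\vee z]$ is geometric. So $x\wedge z$ is the meet of $z$ and some elements covered by $z$, which gives $z_*\le x$. The dual argument gives the converse. Thus $z\le x^*$ iff $z_*\le x$.

It follows that $(x\wedge y)^*=x^*\wedge y^*$. In particular $x\mapsto x^*$ is monotone, so $(x\vee y)^*\ge x^*\vee y^*$. Therefore $h((x\vee y)^*)+h((x\wedge y)^*)\ge h(x^*)+h(y^*)$. Now subtract $h(x\vee y)+h(x\wedge y)=h(x)+h(y)$.
\end{proof}

\section{Puncturing Lattice Schemes}
\label{sec_punc}

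In this section $L\in\M(n,r,q)$ and $n\ge1$. We first show that an element with small $\sigma$ has a short description. We then show that an element with large $\sigma$ loses little height under a suitable puncturing.

The description is a lattice version of the echelon form of a subspace. Fix a maximal chain $O=v_0<v_1<\dots<v_n=I$, and build $x\in L$ through the elements $x_i=x\wedge v_i$. The \emph{level} after step $i$ is $\sigma(x_i,v_i)$. The \emph{options} at step $i$ are the elements that cover $x_{i-1}$ and lie below $v_i$ but not below $v_{i-1}$. By modularity, $x_i$ is either $x_{i-1}$ or an option. If it is an option, we call the step a \emph{jump}. If there are options but $x_i=x_{i-1}$, we call it a \emph{rise}.

\begin{lemma}\label{lem_step}
A rise increases the level by one, and every other step leaves it unchanged. A step that starts at level $c$ has at most $q^c$ options, and it has none unless $c\le r-1$.
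\end{lemma}
\begin{proof}
Put $u=x_{i-1}$, and let $z$ be the join of $u$ and its covers below $v_i$. Since $[u,z]$ is geometric, $z'=z\wedge v_{i-1}$ is the join of $u$ and its covers below $v_{i-1}$. So $[u,z']$ has height $c$.

If there are no options, then $z=z'$ and the level is unchanged. Otherwise $z$ covers $z'$, so $\sigma(u,v_i)=c+1\le r$. For an option $p$ we have $[p,v_i]\cong[u,v_{i-1}]$, so $\sigma(p,v_i)=c$.

The options are the atoms of the geometric lattice $[u,z]$ that are not below its coatom $z'$. We count such atoms by induction on $c$. If $c=0$ there is one. If $c>0$, fix an atom $a\le z'$ of $[u,z]$. The map $p\mapsto p\vee a$ sends our atoms to atoms of $[a,z]$ that are not below $z'$. Each fibre has at most $q$ elements, since $a$ is one of the at most $q+1$ atoms of $[u,p\vee a]$.
\end{proof}

An element $x$ of height $k$ makes exactly $k$ jumps. Denote their levels by
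\[ 0\le c_1(x)\le\dots\le c_k(x)\le\min\{\sigma(x),r-1\}, \]
and let $x^{[j]}\le x$ be the element of height $j$ reached by the $j$-th jump. A \emph{rule} is a function that chooses between `rise' and `jump' at each step with options, given $x_0,\dots,x_{i-1}$. The next lemma combines Kraft's inequality with the truncation used in \cite{KK,KS}.

\begin{lemma}\label{lem_kraft}
Let $X$ be a set of elements of height $k$ with pairwise distances greater than $2\alpha$, and let $j=k-\alpha\ge1$. Then the elements $x^{[j]}$, $x\in X$, are distinct. If all members of $X$ follow the same rule up to their $j$-th jump, then
\[ \sum_{x\in X}q^{-(c_1(x)+\dots+c_j(x))}\le1 . \]
This applies in particular when all members of $X$ have the same sequence $(c_1,\dots,c_j)$.
\end{lemma}
\begin{proof}
If $x^{[j]}=y^{[j]}$, then $d_h(x,y)\le2(k-j)=2\alpha$, so $x=y$. Now build a random element by following the rule and choosing an option uniformly at each jump. By Lemma \ref{lem_step}, the $j$-th jump reaches $x^{[j]}$ with probability at least $q^{-(c_1(x)+\dots+c_j(x))}$. These events are disjoint. For the last assertion, use the rule that, after $l-1$ jumps, jumps iff the level equals $c_l$.
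\end{proof}

As in \cite{PR}, puncturing by $w$ replaces $x$ by $x\wedge w$. We choose $w$ at random from a chain of maximal slopes for $\sigma$. This is the Harder--Narasimhan construction, which is developed for modular lattices in \cite{Cornut,Randriam}. See also \cite{Hirai} for the related convexity of the Lov\'asz extension.

\begin{lemma}[Random puncturing lemma]\label{lem_punc}
There is a random element $w\ne I$ of $L$, taking at most $n$ values, such that $\E[\bar h(w)]=\min(r,n)$ and
\[ \E[h(x)-h(x\wedge w)]\le\min(r,n)-\sigma(x)\qquad\text{for every }x\in L. \]
\end{lemma}
\begin{proof}
Put $y_0=I$. As long as $y_{i-1}\ne O$, choose $y_i<y_{i-1}$ so as to maximize
\[ \mu_i=\frac{\sigma(y_i)-\sigma(y_{i-1})}{h(y_{i-1})-h(y_i)} . \]
The process ends at $y_p=O$ with $p\le n$. We have $\mu_1=1$, since $\sigma(y)\le\bar h(y)$ with equality for coatoms. The slope from $y_{i-1}$ to $y_{i+1}$ is a weighted mean of $\mu_i$ and $\mu_{i+1}$, and it is at most $\mu_i$. Hence $\mu_{i+1}\le\mu_i$. With the convention $\mu_{p+1}=0$, the numbers $\nu_i=(\mu_i)_+-(\mu_{i+1})_+$, $1\le i\le p$, form a probability distribution.

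Fix $x$. Apply Lemma \ref{lem_super} to $x\vee y_i$ and $y_{i-1}$. Their join is $x\vee y_{i-1}$; call their meet $z$. By the choice of $\mu_i$,
\begin{align*}
\sigma(x\vee y_i)-\sigma(x\vee y_{i-1})&\le\sigma(z)-\sigma(y_{i-1})\le\mu_i\,\bigl(h(y_{i-1})-h(z)\bigr)\\
&\le(\mu_i)_+\bigl(\bar h(x\vee y_i)-\bar h(x\vee y_{i-1})\bigr).
\end{align*}
Let $w=y_i$ with probability $\nu_i$. Adding these inequalities and summing by parts, we get
\begin{equation}\label{eq_sigma}
\sigma(x)\le\E[\bar h(x\vee w)].
\end{equation}
If $i_0$ is the last index with $\mu_{i_0}>0$, then
\[ \E[\bar h(w)]=\sum_{i\le i_0}\mu_i\bigl(h(y_{i-1})-h(y_i)\bigr)=\sigma(y_{i_0})\le\min(r,n). \]
Moving probability to $O$ preserves (\ref{eq_sigma}) and raises $\E[\bar h(w)]$ continuously to $n$. So we can arrange that $\E[\bar h(w)]=\min(r,n)$. The lemma now follows from the identity $h(x)-h(x\wedge w)=\bar h(w)-\bar h(x\vee w)$.
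\end{proof}

We apply this lemma repeatedly.

\begin{definition}\label{def_chain}
Put $w_0=I$. As long as $w_t\ne O$, draw $w_{t+1}$ by applying Lemma \ref{lem_punc} to $[O,w_t]$. This gives the \emph{puncturing chain} $I=w_0>w_1>\dots>w_T=O$. Refine it to a maximal chain, which is used to define levels and jumps. The steps between $w_{t+1}$ and $w_t$ form \emph{block} $t$. For $x\in L$ and $0\le t<T$, put
\begin{gather*}
r_t=\min(r,h(w_t)),\qquad g_t=h(w_t)-h(w_{t+1}),\\
\sigma_t=\sigma(x\wedge w_t,w_t),\qquad e_t=h(x\wedge w_t)-h(x\wedge w_{t+1}).
\end{gather*}
For $t\ge T$ all four numbers are zero.
\end{definition}

The puncturing chain does not depend on $x$. In block $t$, the element $x$ makes $e_t$ jumps while its level goes from $\sigma_{t+1}$ to $\sigma_t$. Clearly $\sum_tg_t=n$ and $\sum_te_t=h(x)$. Write $\E_t$ for expectation given $w_0,\dots,w_t$. These elements determine $r_t$ and $\sigma_t$, and Lemma \ref{lem_punc} gives
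\begin{equation}\label{eq_drift}
\E_t[g_t]=r_t,\qquad \E_t[e_t]\le r_t-\sigma_t .
\end{equation}
If $h(w_t)\le r$, the first equation forces $w_{t+1}=O$. So $r_t=r$ for all $t<T-1$.

\section{Singleton Bound}
\label{sec_bound}

We begin with schemes of constant height, where the argument is short. For $r=n$, the exponent below is the exponent $(k-\alpha)(n-k)$ of \cite{KK}.

\begin{theorem}\label{thm_const}
Let $L\in\M(n,r,q)$, and let $C\subseteq L$ have constant height $k>\alpha$ and pairwise distances greater than $2\alpha$. Then
\[ |C|\le\binom{k-\alpha+r-1}{r-1}\,q^{(k-\alpha)(n-k)r/n}. \]
\end{theorem}
\begin{proof}
Put $j=k-\alpha$ and $\theta=k/n$, and fix $x\in C$. For $t<T$, let $p=\E_t[e_t]/r_t\in[0,1]$. By (\ref{eq_drift}), $\sigma_t\le r(1-p)$. Since $p(1-p)\le\theta^2+(1-2\theta)p$,
\[ \E_t[\sigma_te_t]\le r\,r_t\,p(1-p)\le r\,\E_t[\theta^2g_t+(1-2\theta)e_t]. \]
Summing over $t$ gives $\E[\sum_t\sigma_te_t]\le rk(n-k)/n$. The levels are nondecreasing, so
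\[ S(x):=c_1+\dots+c_j\le\frac jk(c_1+\dots+c_k)\le\frac jk\sum_t\sigma_te_t . \]
By Jensen's inequality, $\E[q^{-S(x)}]\ge q^{-j(n-k)r/n}$. There are at most $\binom{j+r-1}{r-1}$ possible sequences $(c_1,\dots,c_j)$. By Lemma \ref{lem_kraft}, this number bounds $\sum_{x\in C}q^{-S(x)}$ for every chain. Taking expectations completes the proof.
\end{proof}

To reach an absolute constant we must remove the binomial coefficient and control the sum over the heights. We do this by charging each element for the irregularity of its levels.

\begin{definition}
Fix a puncturing chain. For $\sigma_{t+1}\le c<\sigma_t$, let $f_{t,c}$ be the number of jumps that $x$ makes in block $t$ at level $c$. The \emph{schedule} of $x$ consists of all the numbers $\sigma_t$ and $f_{t,c}$. With $\delta_t=\sigma_t-r_t/2$, its \emph{penalty} is
\[ \Pi=\sum_{t,c}(\sigma_t-c)f_{t,c}+\frac12\sum_t\delta_t^2 . \]
\end{definition}

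Elements with the same schedule follow the same rule. In block $t$ they always jump at level $\sigma_t$, and at a level $c<\sigma_t$ they jump $f_{t,c}$ times and then rise. We will use the convergent products
\[ \gamma=\prod_{l\ge1}\frac1{1-q^{-l}},\qquad \gamma'=\prod_{l\ge1}\frac1{1-q^{-l/2}},\qquad \Theta=\prod_{b\ge1}\Bigl(1+\frac{\gamma}{q^{b^2/8}-1}\Bigr)^2 . \]

\begin{lemma}\label{lem_penalty}
Let $L\in\M(n,r,q)$ with $r\le n$.
\begin{enumerate}
\item If $x$ has height $k=n/2-m$, then $\E[c_1+\dots+c_k+\Pi]\le rn/4-m/4$.
\item For every puncturing chain, the sum of $q^{-\Pi}$ over all schedules with $\sigma_0>r/2$ is at most $\gamma^2\Theta(\Theta-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Proof of 1): By the definition of $\Pi$,
\[ c_1+\dots+c_k+\Pi=\sum_t\bigl(\sigma_te_t+\delta_t^2/2\bigr). \]
We claim that
\[ \E_t\bigl[(\sigma_t-\tfrac14)e_t\bigr]\le \frac{r_t^2}4-\frac{r_t}8-\delta_t^2+\frac{|\delta_t|}4 . \]
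If $\sigma_t\ge1$, this follows from (\ref{eq_drift}) on expanding $(\sigma_t-\frac14)(r_t-\sigma_t)$. If $\sigma_t=0$, the right side is zero and the left side is not positive.

Since $2\delta_t$ is an integer, $|\delta_t|/4\le\delta_t^2/2$. As $r_t\le r$, we obtain
\[ \E_t\bigl[\sigma_te_t+\delta_t^2/2\bigr]\le\E_t\bigl[(r/4-1/8)g_t+e_t/4\bigr]. \]
Summing over $t$ gives the bound $rn/4-n/8+k/4=rn/4-m/4$.

Proof of 2): Fix the numbers $\sigma_t$ and sum over all $f_{t,c}\ge0$. Block $t$ contributes the factor $\prod_{l=1}^{\sigma_t-\sigma_{t+1}}(1-q^{-l})^{-1}$. The product of these factors is at most $\gamma^D$, where $D$ is the number of distinct values among $\sigma_0,\dots,\sigma_{T-1}$. It remains to sum $\gamma^Dq^{-\sum_t\delta_t^2/2}$ over the possible sequences $(\sigma_t)$.

Consider the blocks with $r_t=r$, which include block $0$. On these blocks $(\delta_t)$ is a nonincreasing sequence in $\frac12\mathbb Z$ of known length. It is therefore determined by the multiplicities of its nonzero values. A value $\delta\ne0$ of multiplicity $a\ge1$ contributes $\gamma q^{-a\delta^2/2}$, and the value $0$ contributes at most $\gamma$. Some nonzero value occurs, because $\delta_0>0$. So these blocks give a sum of at most $\gamma(\Theta-1)$.

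At most one block has $r_t<r$. If it exists, it multiplies the sum by at most $\gamma\sum_{\delta\in\frac12\mathbb Z}q^{-\delta^2/2}\le\gamma\Theta$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Singleton bound for modular lattices]\label{thm_main}
There is an absolute constant $K$ with the following property. If $L\in\M(n,r,q)$, $1\le d\le n$ and $\alpha=\lfloor(d-1)/2\rfloor$, then
\[ A(L,d)\le(1+Kq^{-1/8})\;q^{r(n-2\alpha)/4}. \]
\end{theorem}
\begin{proof}
The breadth is at most $n$ and the bound increases with $r$, so we may assume $r\le n$. Put $Q=q^{r(n-2\alpha)/4}$. Let $C$ have pairwise distances at least $d$, and let $C_k$ be its set of elements of height $k$. We first bound $|C_k|$ for $\alpha<k\le n/2$.

Put $j=k-\alpha$, $m=n/2-k$ and $B=\alpha/2+1/\ln q$. Draw a puncturing chain, and for $x\in C_k$ define
\[ S=c_1+\dots+c_j,\qquad V=c_1+\dots+c_k+\Pi-\frac{rn}4+\frac m4,\qquad \phi(x)=\Bigl(1-\frac VB\Bigr)_+ . \]
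By Lemma \ref{lem_penalty}, $\E[V]\le0$, so $\E[\phi(x)]\ge1$. Hence $|C_k|\le\E[\sum_{x\in C_k}\phi(x)]$. We bound this sum for each fixed chain, dividing the elements into two classes.

\emph{Elements with $c_j\le r/2$.} Put $u=jr/2-S\ge0$ and $\xi=u+mr/2$, so that $q^S=Qq^{-\xi}$. The levels are nondecreasing and $k/j\le\alpha+1$. Therefore
\[ V\ge\frac kjS-\frac{rn}4=-\frac kju-\frac{mr}2\ge-(\alpha+1)\xi . \]
Since $3B\ln q\ge\alpha+1$, we get $\phi(x)\le1+3\xi\ln q$. By Lemma \ref{lem_kraft}, at most $q^S$ elements of $C_k$ share a given sequence $(c_1,\dots,c_j)$. Together they contribute at most
\begin{equation}\label{eq_low}
Q\,(1+3\xi\ln q)\,q^{-\xi}\le4Q\,q^{-\xi/2},
\end{equation}
where we used $1+3s\le4e^{s/2}$ for $s\ge0$.

The sequence is determined by the integer partition $\lambda$ with parts $\lfloor r/2\rfloor-c_l$, $1\le l\le j$, and $\xi\ge|\lambda|+m/2$. The sum of $q^{-|\lambda|/2}$ over all partitions is $\gamma'$. So this class contributes at most $4\gamma'q^{-m/4}Q$.

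When $m=0$ we treat the empty partition separately. It has $\xi=0$ or $\xi=j/2$, so by (\ref{eq_low}) it contributes at most $(1+4q^{-1/4})Q$. For $m=0$ the class therefore contributes at most $\bigl(1+4q^{-1/4}+4(\gamma'-1)\bigr)Q$.

\emph{Elements with $c_j>r/2$.} Here $\sigma_0>r/2$, and each of the last $\alpha$ jumps has level at least $(r+1)/2$. Hence $V\ge\alpha/2+Z$, where
\[ Z=S+\Pi-\frac{r(n-2\alpha)}4+\frac m4 . \]
As $B\ge1/\ln q$,
\[ \phi(x)\le\frac{(1/\ln q-Z)_+}{B}\le(1-Z\ln q)_+\le q^{-Z}=Q\,q^{-m/4}\,q^{-\Pi}\,q^{-S}. \]
By Lemma \ref{lem_kraft}, the sum of $q^{-S}$ over the elements with a given schedule is at most one. By Lemma \ref{lem_penalty}, this class contributes at most $\gamma^2\Theta(\Theta-1)q^{-m/4}Q$.

\emph{Adding over the heights.} At most one element of $C$ has height at most $\alpha$. We count it under $k=\alpha$, where $m=n/2-\alpha>0$ and $1\le q^{-m/4}Q$. Heights above $n/2$ are handled in the dual lattice. Each positive $m\in\frac12\mathbb Z$ arises from at most two heights. With $H=1+2\sum_{b\ge1}q^{-b/8}$, we conclude that
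\[ \frac{|C|}Q\le K_q:=1+4q^{-1/4}+4(\gamma'H-1)+H\gamma^2\Theta(\Theta-1). \]
The quantity $K_q$ is a power series in $q^{-1/8}$ with constant term $1$ and nonnegative coefficients, and it converges at $q=2$. So $K_q\le1+Kq^{-1/8}$ for all $q\ge2$, with $K=2^{1/8}(K_2-1)$.
\end{proof}

The constant $K$ obtained here is very large, and Theorem \ref{thm_const} is more useful for small parameters. When $r$ is odd, no level can equal $r/2$. This allows a smaller exponent, at the price of a constant that depends on $n$.

\begin{theorem}\label{thm_odd}
Let $r=2\rho+1\ge3$. For integers $n,\alpha\ge0$ put
\[ F(n,\alpha)=\max\Bigl\{(\rho+1)\Bigl(\frac{\rho n}r-\alpha\Bigr),\ \rho\Bigl(\frac n2-\alpha\Bigr),\ 0\Bigr\}. \]
There is a constant $\kappa_n$, depending only on $n$, such that $A(L,2\alpha+1)\le\kappa_nq^{F(n,\alpha)}$ for all $L\in\M(n,r,q)$.
\end{theorem}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. We may split a scheme into a number of parts bounded in terms of $n$, and we may dualize. So assume that all elements of $C$ have the same height $k$, with $\alpha<k\le n/2$, and the same value $\sigma(x)=c$.

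If $c\le\rho$, all jumps along any maximal chain have level at most $\rho$. There are at most $n^n$ sequences of levels, so Lemma \ref{lem_kraft} gives $|C|\le n^nq^{\rho(k-\alpha)}$, as required.

Let $c\ge\rho+1$. By Lemma \ref{lem_punc}, every $x\in C$ satisfies
\[ \E[h(x)-h(x\wedge w)]\le(1-c/r)\,\E[\bar h(w)]. \]
After splitting again, we may assume that there are a single $w$, with $g=\bar h(w)\ge1$, and a single integer $e$ such that
\[ h(x)-h(x\wedge w)=e\le(1-c/r)g\le\rho g/r\qquad\text{for all }x\in C. \]

If $e\le\alpha$, the elements $x\wedge w$ have pairwise distances greater than $2(\alpha-e)$, by the triangle inequality. Since $e\le\rho g/r\le g/2$, we have $F(n-g,\alpha-e)\le F(n,\alpha)$. The induction hypothesis for $[O,w]$ gives the result.

If $e>\alpha$, take a maximal chain through $w$. By induction, there are at most $|[O,w]|\le\kappa_{n-g}q^{\rho(\rho+1)(n-g)/r}$ possibilities for $x\wedge w$. The element $x^{[k-\alpha]}$ determines $x\in C$, and it arises from $x\wedge w$ by $e-\alpha$ jumps. Each jump is specified by one of at most $n$ steps and one of at most $q^c$ options. Finally,
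\[ c(e-\alpha)\le\frac{c(r-c)g}r-(\rho+1)\alpha\le\frac{\rho(\rho+1)g}r-(\rho+1)\alpha . \]
Thus $|C|\le n^n\kappa_{n-g}\,q^{(\rho+1)(\rho n/r-\alpha)}$.
\end{proof}

We turn to tightness. The next construction is the lifting \cite{KK} of Gabidulin's codes \cite{Gabidulin}, with the evaluation point taken with multiplicity. It is closely related to the linearized multiplicity codes of \cite{MP}, and we claim no novelty for it. We include a proof because we need the distance in the metric $d_h$.

\begin{proposition}\label{prop_con}
Let $q$ be a prime power, $1\le a\le b$, $s\ge1$ and $0\le\alpha<as$. Put $R=\F_q[z]/(z^s)$. The submodule lattice of $R^{a+b}$ belongs to $\M((a+b)s,a+b,q)$. It contains $q^{b(as-\alpha)}$ elements of height $as$ with pairwise distances at least $2\alpha+2$.
\end{proposition}
\begin{proof}
The first claim follows from Example \ref{ex_mod}. The height of a submodule is its dimension over $\F_q$, and all dimensions below are over $\F_q$.

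Let $N=\F_{q^b}[z]/(z^s)\cong R^b$ and $\mathcal E=\mathrm{End}_R(N)$. Choose $\beta\in\F_{q^b}$ of trace $1$ over $\F_q$. Define $\tau\in\mathcal E$ by $\tau(v)=(1+\beta z)\,\mathrm{Fr}(v)$, where $\mathrm{Fr}$ raises each coefficient to the $q$-th power. Let $\mathcal A$ be the ring of skew polynomials in $X$ over $\F_{q^b}$, with $Xc=c^qX$. Then $f\mapsto f(\tau)$ is a ring homomorphism $\mathcal A\to\mathcal E$.

This homomorphism is onto. Indeed, $\tau^b-1$ is multiplication by an element of $R$ congruent to $z$ modulo $z^2$, so the image contains $R$. Modulo $z$, the image contains all linearized polynomials, and these give all $\F_q$-linear maps of $\F_{q^b}$. Nakayama's lemma now applies.

For $f\ne0$, it follows that $\mathcal E/\mathcal Ef(\tau)$ is a quotient of $\mathcal A/\mathcal Af$, which has dimension $b\deg f$. By the Smith normal form, $\mathcal E/\mathcal Ef(\tau)$ has dimension $b\dim\ker f(\tau)$. Hence $\dim\ker f(\tau)\le\deg f$.

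Fix a free submodule $N'\subseteq N$ of rank $a$. For each $f$ of degree less than $as-\alpha$, including $f=0$, take the graph of $f(\tau)|_{N'}$ in $N'\oplus N\cong R^{a+b}$. Each graph has dimension $as$. The graphs of two different polynomials meet in dimension at most $as-\alpha-1$, so their distance is at least $2\alpha+2$.
\end{proof}

\begin{corollary}\label{cor_sharp}
Let $q$ be a prime power, $1\le d\le n$ and $\alpha=\lfloor(d-1)/2\rfloor$. Let $A^*$ be the maximum of $A(L,d)$ over all $L\in\M(n,r,q)$.
\begin{enumerate}
\item If $r$ is even and divides $n$, then $1\le A^*/q^{r(n-2\alpha)/4}\le1+Kq^{-1/8}$.
\item If $r\ge3$ is odd and $r(r-1)$ divides $n$, then $1\le A^*/q^{F(n,\alpha)}\le\kappa_n$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorems \ref{thm_main} and \ref{thm_odd}. For the lower bound in 1), take $a=b=r/2$ and $s=n/r$ in Proposition \ref{prop_con}. In 2), the choice $a=b=\rho$, $s=n/(r-1)$ attains the second term of $F$, which is positive. If the first term is positive, it is attained by $a=\rho$, $b=\rho+1$, $s=n/r$.
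\end{proof}

The case $d=1$ of Theorem \ref{thm_main} bounds the size of the lattice itself.

\begin{corollary}
Every $L\in\M(n,r,q)$ has at most $(1+Kq^{-1/8})q^{rn/4}$ elements. In particular, this bounds the number of submodules and (with $q=p$) the number of normal subgroups in Example \ref{ex_mod}.
\end{corollary}

\section{Singleton Bound for Geometric Lattices}
\label{sec_geo}

A geometric lattice may have irreducible factors of very different orders, so a single pair $(r,q)$ can describe it poorly. In this section we give a bound that treats the factors separately and has no constant. For one factor, we start from the packing bound for each height \cite{EV} and add over the heights as in \cite[Theorem 2.5]{HKK}.

\begin{lemma}\label{lem_irr}
Let $P$ be an irreducible geometric modular lattice of height $n\ge1$.
\begin{enumerate}
\item If $0\le2\alpha\le n$, then $A(P,2\alpha+1)\le|P|^{1-2\alpha/n}$.
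\item If $n\ge2$ and $\bar h(w)=\alpha$, then $|[O,w]|\ge|P|^{1-\frac{2\alpha}n+\frac{\alpha(\alpha-1)}{n(n-1)}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q\ge2$ be the parameter of $P$ from Section \ref{sec_lat}.

Proof of 1): The cases $\alpha=0$ and $2\alpha=n$ are trivial. If $2\alpha+1=n$, any two elements of the scheme have heights of different parity. So there are at most $2\le|P|^{1/n}$ of them. Hence we may assume $1\le\alpha\le N-1$, where $N=\lfloor n/2\rfloor$.

Let $C$ have pairwise distances greater than $2\alpha$, and let $\alpha\le k\le N$. An element of height $k-\alpha$ lies below at most one member of $C$ of height $k$. So the number of such members is at most
\[ \gb{n}{k-\alpha}\Big/\gb{k}{k-\alpha}=\gb nk\Big/\gb{n-k+\alpha}{\alpha}. \]
For $k=\alpha$ this equals $1$, and it bounds the number of all members of height at most $\alpha$. The dual bounds hold for heights above $n/2$.

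Put $\beta_l=(q^{n-N+l}-1)/(q^l-1)$, which decreases with $l$, and $W=\gb nN=\beta_1\cdots\beta_N$. The denominator $\gb{n-k+\alpha}{\alpha}$ equals $\beta_1\cdots\beta_\alpha$ for $k=N$, and it is at least $q^\alpha\beta_1\cdots\beta_\alpha$ for $k<N$. Also $\gb n{k-1}\le q^{2k-n-1}\gb nk$ for $k\le N$.

Let $n=2N+1$. Then $|C|\le|P|/(\beta_1\cdots\beta_\alpha)\le|P|\,W^{-\alpha/N}$. Moreover,
\[ |P|/W\le2\sum_{i\ge0}q^{-i(i+1)}<2.6<q^{(N+1)/2}\le W^{1/(2N)} . \]
Thus $W^{1/N}\ge|P|^{2/n}$, and the claim follows.

Let $n=2N$, and write $|P|=(1+\epsilon)W$. Then $\epsilon\le2\sum_{i\ge1}q^{-i^2}$, which is less than $1.13$ for $q=2$ and less than $0.7$ for $q\ge3$. We have
\[ |C|\le U_\alpha:=\beta_{\alpha+1}\cdots\beta_N\,(1+\epsilon q^{-\alpha}). \]
The sequence $\log U_\alpha$ is convex in $\alpha$, and $U_0=|P|$. So it suffices to show that $U_{N-1}^N\le|P|$. As $W\ge\beta_1\beta_N^{N-1}$, this follows from
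\begin{equation}\label{eq_num}
(1+\epsilon q^{1-N})^N\le(\beta_1/\beta_N)(1+\epsilon).
\end{equation}
For $q\ge3$, the left side of (\ref{eq_num}) is at most $e^{2\epsilon/3}\le1+\epsilon$. For $q=2$, we have $\beta_1/\beta_N=(2^{N+1}-1)/(2^N+1)\ge1.4$. The left side is then $(1+\epsilon/2)^2$ if $N=2$, and at most $e^{3\epsilon/4}$ if $N\ge3$. Both are at most $1.4(1+\epsilon)$. By convexity, each of these inequalities in $\epsilon$ need only be checked at the two ends of its range.

Proof of 2): Put $G(m)=\sum_k\gb mk$. Then $G(m)=\sum_{y\in\{0,1\}^m}q^{\mathrm{inv}(y)}$, where $\mathrm{inv}$ counts inversions \cite[Section 1.7]{Stanley}. Let $m\ge3$, and let $y^{(i)}$ be $y$ with its $i$-th letter deleted. The Loomis--Whitney inequality, in the functional form of \cite{Finner}, states that
\[ \sum_y\prod_{i=1}^mf(y^{(i)})\le\|f\|_{m-1}^m \]
for every nonnegative $f$ on $\{0,1\}^{m-1}$, with norms taken for the counting measure.

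Take $f=q^{\mathrm{inv}/(m-2)}$. Each inversion survives $m-2$ of the deletions, so the left side is $G(m)$. The right side is at most $\|f\|_{m-2}^m=G(m-1)^{m/(m-2)}$. Hence $\log G(m)/(m(m-1))$ is nonincreasing for $m\ge2$. This gives
\[ G(n-\alpha)\ge G(n)^{\frac{(n-\alpha)(n-\alpha-1)}{n(n-1)}}, \]
which also holds trivially when $n-\alpha\le1$. The exponent equals the one in the statement.
\end{proof}

\begin{definition}
Let $L=P_1\times\dots\times P_t$ be a geometric modular lattice, with $P_i$ irreducible of height $n_i\ge1$. Put $b_i=|P_i|^{1/n_i}\ge2$. The \emph{alphabet sizes} $a_1\le\dots\le a_n$ of $L$ are the numbers $b_i$, each repeated $n_i$ times.
\end{definition}

\begin{theorem}\label{thm_geo}
Let $L$ be a geometric modular lattice of height $n$, let $1\le d\le n$ and $\alpha=\lfloor(d-1)/2\rfloor$. For every $w$ of height $n-\alpha$,
\[ A(L,d)\le a_1a_2\cdots a_{n-2\alpha}\le\min\bigl\{|L|^{1-2\alpha/n},\ |[O,w]|\bigr\}. \]
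\end{theorem}
\begin{proof}
Order the factors so that $b_1\ge\dots\ge b_t$, and write $2\alpha=n_1+\dots+n_{j-1}+e$ with $0\le e<n_j$. Then
\[ a_1\cdots a_{n-2\alpha}=b_j^{\,n_j-e}\prod_{i>j}|P_i| . \]
For the first inequality, consider the members of a scheme that have prescribed components in $P_{j+1},\dots,P_t$. We must show that there are at most $b_j^{n_j-e}$ of them. Distances add over the factors, so their components in $P_j$ have pairwise distances at least $e+1$. If $e$ is even, Lemma \ref{lem_irr} gives the claim.

If $e$ is odd, then $n_i$ is odd for some $i<j$. Split these members into two parts by the parity of the height of the $i$-th component. Within a part, distances in $P_i$ are even, hence at most $n_i-1$. So distances in $P_j$ are at least $e+2$. Lemma \ref{lem_irr} bounds the two parts together by $2b_j^{n_j-e-1}\le b_j^{n_j-e}$.

Since $a_1\cdots a_n=|L|$, the product of the $n-2\alpha$ smallest terms is at most $|L|^{1-2\alpha/n}$. Finally, let the $i$-th component of $w$ have height $n_i-\alpha_i$, so that $\sum_i\alpha_i=\alpha$. By part 2) of Lemma \ref{lem_irr}, and directly when $n_i=1$,
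\[ |[O,w]|\ge\prod_ib_i^{(n_i-2\alpha_i)_+}. \]
The right side is a product of at least $n-2\alpha$ of the alphabet sizes, so it is at least $a_1\cdots a_{n-2\alpha}$.
\end{proof}

Thus Theorem \ref{thm_geo} implies (\ref{eq_LSB}). For an irreducible lattice of height $n\ge2$, Lemma \ref{lem_irr} shows that it improves (\ref{eq_LSB}) by a factor of at least $|L|^{\alpha(\alpha-1)/(n(n-1))}$.

The distributive case of the LSB also follows. All alphabet sizes of a power set lattice equal $2$. So we obtain $|C|\le2^{n-d+1}$ directly for odd $d$, and after deleting one coordinate for even $d$.

The last example shows why Theorem \ref{thm_main} is stated in terms of $r$ and $q$ rather than $|L|$.

\begin{example}
Let $L$ consist of the pairs $(U,U')$ of subspaces with $U\subseteq U'\subseteq\F_q^2$. It is a sublattice of $\Sub(\F_q^2)^2$, of height $4$ and with $3q+6$ elements. The $q+1$ pairs $(U,U)$ with $\dim U=1$ have pairwise distance $4$. So the bound $|L|^{1-2\alpha/n}=\sqrt{3q+6}$ fails for non-geometric lattices, by an arbitrarily large factor.
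\end{example}

\section{Conclusion}

We proved a Singleton bound for all finite modular lattices in terms of height, breadth and order. The proof punctures by a random element, chosen so that the elements which are expensive to describe lose the least height. When $q$ is a prime power and $r$ is an even divisor of $n$, the bound is optimal for the class $\M(n,r,q)$ up to an absolute constant, and it is asymptotically exact as $q\to\infty$. For geometric lattices we also obtained a mixed-alphabet bound that implies the LSB of \cite{PR}.

Some questions remain. We have not found the optimal exponent for every $n$ outside the divisibility conditions of Corollary \ref{cor_sharp}, nor the correct growth of $\kappa_n$ for odd breadth. We also do not know the order of magnitude of $A(L,d)$ for a general product of projective geometries of different heights.

\end{document}
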